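\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\pf}{p_{\mathrm{fail}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Asymmetry in Low-Rank Adapters from a Single Random Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) adds a rank-$r$ product $BA$ to a pre-trained weight matrix of width $d$. The main theorem of Zhu et al.\ (2024) asserts that, in linear least squares, tuning $B$ with a random frozen $A$ is at least as good as the reverse, with high probability as $d/r\to\infty$. We show that this statement cannot be proved in its printed generality, because it is false: the probability can tend to zero even when the input covariance has condition number two. We then give a half-page proof of a corrected theorem. For every task, the asserted inequality fails with probability at most $2\sqrt{\kappa r/d}$, where $\kappa$ is an explicit effective dimension. Up to a vanishing additive error, the inequality holds with high probability uniformly over all tasks. The proof uses one row of $A$ and one Gaussian integral, and it inverts no matrix. The same estimate identifies exactly the input covariances for which the original statement holds for all targets.
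\end{abstract}

\section{Introduction}

Large pre-trained models are commonly adapted to new tasks by training a small number of parameters. LoRA \citep{hu} does this by replacing a weight matrix $W_0$ with $W_0+BA$, where $A$ has $r$ rows and $B$ has $r$ columns. The two factors behave differently in practice. Freezing $A$ at a random value often costs little accuracy \citep{lorafa}, while freezing $B$ costs more \citep{zhu}.

\citet[Theorem 4.3]{zhu} explain this with a statement about linear regression. Let $\Loss(Q,B^*)$ be the optimal loss when $A$ is frozen at a random orthonormal $Q$, and let $\Loss(A^*,U)$ be the optimal loss when $B$ is frozen at a random orthonormal $U$. They claim that
\begin{equation}\label{eq:claim}
\Loss(A^*,U)\ge \Loss(Q,B^*)\quad\text{with high probability as } d/r\to\infty,
\end{equation}
with no condition relating the target to the input covariance. Their argument computes both optima in closed form and compares them through a trace inequality.

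That trace inequality is invalid, and \eqref{eq:claim} needs a hypothesis. The corrected statement has a simpler proof, which never computes $B^*$. A single random input feature typically removes at least a fraction of order $1/\kappa$ of the loss, where $\kappa$ is an effective dimension of the task. All $r$ random output directions together remove only a fraction $r/d$ on average. Our contributions are the following.
\begin{itemize}
\item We prove that the inequality in \eqref{eq:claim} fails with probability at most $2\sqrt{\kappa r/d}$. This gives \eqref{eq:claim} whenever $\kappa$ stays bounded. We also prove \eqref{eq:claim} for all tasks up to a vanishing additive error (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}.
\item We show that \eqref{eq:claim} is false without such a qualification, as is the corresponding inequality between expected losses (Proposition~\ref{prop:counter}).
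\item We determine how much of \eqref{eq:claim} survives. We characterize the covariances for which it holds for all targets (Corollary~\ref{cor:iff}), and we locate the threshold at $\kappa=d$ for spread-out spectra and growing rank (Proposition~\ref{prop:gap}).
\end{itemize}

\section{Related Work}

The statement \eqref{eq:claim}, and the intuition that redundant inputs make a random $A$ harmless, are due to \citet{zhu}, whose arXiv numbering we follow. We know of no other proof or correction of it. For white inputs, \citet[Theorem 1]{hrp} compute the expected loss under both freezing schemes, and their two expressions agree for square layers. \citet{slimane} give recent experimental evidence for the asymmetry at low rank.

Tuning $B$ with a random $A$ is compressed least-squares regression \citep{maillard,kaban,thanei}. From that literature we take the idea of bounding the optimal loss with a convenient trial solution. The expected loss is known to depend on how the target aligns with the covariance \citep{thanei}, and \citet{derezinski} and \citet{bach} give precise formulas for it. Proposition~\ref{prop:gap} is an elementary low-rank counterpart of those formulas.

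Our trial solution is one exact line search along a Gaussian direction. \citet{gower} analyze this step and its iteration in expectation, and Lemma~\ref{lem:A} is a lower-tail analogue of their one-step estimate. Bounding the lower tail of a Gaussian quadratic form by its Laplace transform is also standard; see, for example, \citet{so} and \citet{tu}. What we add is the observation that these tools suffice for the LoRA comparison, together with its range of validity.

\section{Preliminaries \& Background}

\textbf{Notation.} The input $X\in\R^{d_{in}}$ is centered with covariance $\Sigma$, which may be singular. The output is $Y=(W_0+\Delta)X+b\in\R^d$, and the model predicts $(W_0+BA)X+b$. The loss is therefore
\[
\Loss(A,B)=\E\|(\Delta-BA)X\|^2=\|(\Delta-BA)\Sigma^{1/2}\|_F^2 .
\]
Output noise uncorrelated with $X$ would add the same constant to every loss, so we omit it. We do not require $d_{in}=d$. The frozen factors $Q\in\R^{r\times d_{in}}$ and $U\in\R^{d\times r}$ are independent and uniform subject to $QQ^\top=U^\top U=I_r$. Let $B^*$ minimize $\Loss(Q,\cdot)$ and let $A^*$ minimize $\Loss(\cdot,U)$.

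Put $M=\Delta\Sigma^{1/2}$, and let $T=\|M\|_F^2$ be the loss before fine-tuning. The \emph{gains} from tuning $B$ and from tuning $A$ are
\[
G_B=T-\Loss(Q,B^*)\ge0,\qquad G_A=T-\Loss(A^*,U)\ge0 .
\]
Thus \eqref{eq:claim} says that $\pf:=\Prob(G_B<G_A)$ tends to zero. If $T=0$, both gains vanish and $\pf=0$. We therefore assume $T>0$, so that $\Delta\Sigma\neq0$, and define the \emph{effective dimension}
\begin{equation}\label{eq:kappa}
\kappa=\frac{T\,\Tr\Sigma}{\|\Delta\Sigma\|_F^2}
=\frac{\E\|\Delta X\|^2\;\E\|X\|^2}{\|\E[(\Delta X)X^\top]\|_F^2}.
\end{equation}

\textbf{Motivating example.} Let $d_{in}=d>r$ and $\Delta=e_1e_1^\top$. If $\Sigma=e_1e_1^\top$, then almost every feature of $X$ determines $X$. Tuning $B$ removes the whole loss, while tuning $A$ removes only $\|U^\top e_1\|^2$. If instead $\Sigma=I$, the gains are $\|Qe_1\|^2$ and $\|U^\top e_1\|^2$. These are independent with the same continuous law, so $\pf=1/2$ however large $d/r$ is. The two cases have $\kappa=1$ and $\kappa=d$.

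\section{Theoretical Analysis}

We first state the corrected theorem and then examine how far it can be extended. The proofs are in Appendices~\ref{app:main} and~\ref{app:limits}, respectively.

\subsection{$A$, $B$ asymmetry in linear least squares}

\begin{lemma}[Freezing $A$: one feature suffices]\label{lem:A}
For every $s\ge0$, we have $\Prob(G_B<s)\le2\sqrt{\kappa s/T}$.
\end{lemma}

\begin{lemma}[Freezing $B$: most of the output is out of reach]\label{lem:B}
We have $G_A=\|U^\top M\|_F^2$ and $\E G_A=rT/d$.
\end{lemma}

The second lemma appears in \citet{zhu}, and we reprove it. Substituting $s=G_A$ into the first gives the main bound.

\begin{theorem}[Output fit asymmetry, corrected]\label{thm:main}
For all $\Delta$, $\Sigma$ and $1\le r\le\min(d_{in},d)$:
\begin{enumerate}
\item[(i)] $\Loss(A^*,U)\ge\Loss(Q,B^*)$ with probability at least $1-2\sqrt{\kappa r/d}$;
\item[(ii)] for every $\varepsilon>0$, $\Loss(A^*,U)\ge\Loss(Q,B^*)-\varepsilon T$ with probability at least $1-r/(\varepsilon d)$.
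\end{enumerate}
\end{theorem}

Part (i) gives \eqref{eq:claim} whenever $\kappa=o(d/r)$. Part (ii) with $\varepsilon=\sqrt{r/d}$ gives it for all tasks up to an error $o(T)$. The asymmetry itself is in (i), since (ii) reflects only that tuning $A$ gains little.

\textbf{Intuition on the effective dimension.} By \eqref{eq:kappa}, $1/\kappa$ is a squared correlation between the input and the required correction. If $\Sigma$ is a multiple of a rank-$k$ projection, then $\kappa=k$ for every target. If $\Delta=I$, then $\kappa=(\Tr\Sigma)^2/\Tr(\Sigma^2)$.

Moreover, $\kappa$ stays bounded when the task is fixed and only the width grows. Let $X$ be a centered random element of $\ell^2$ with $\E\|X\|^2<\infty$, and let $\Delta$ be a bounded operator with $\E\|\Delta X\|^2>0$. Keep the first $d$ input and output coordinates. By dominated convergence, the three factors on the right of \eqref{eq:kappa} have finite positive limits. So \eqref{eq:claim} holds for every such task, with $\pf=O(\sqrt{r/d})$.

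\subsection{Limits of the asymmetry}

One cannot remove both $\kappa$ and $\varepsilon$ from Theorem~\ref{thm:main}, even for a rank-one target and well-conditioned inputs.

\begin{proposition}[The asymmetry can reverse]\label{prop:counter}
Let $d_{in}=d>r$, $\Sigma=\mathrm{diag}(\frac12,1,\dots,1)$ and $\Delta=\sqrt2\,e_1e_1^\top$. Then $\E\Loss(A^*,U)<\E\Loss(Q,B^*)$. If $r\to\infty$ and $d/r\to\infty$, then $\pf\to1$.
\end{proposition}

The argument of \citet[Appendix B.3]{zhu} rests on the inequality $G_B\ge\Tr[Q\Sigma\Delta^\top\Delta Q^\top]$. In this example it fails almost surely.

In the other direction, applying the one-feature estimate to each row in turn gives a bound suited to growing $r$.

\begin{proposition}[Using all rows]\label{prop:rows}
Let $\lambda,\theta>0$, and let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. If $\|M\Pi\|_F^2\ge\theta T$, then
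\[
\pf\le\frac{4r}{\theta d}+12\sqrt{\frac{\Tr\Sigma}{\theta\lambda d}} .
\]
\end{proposition}

Thus \eqref{eq:claim} holds for all $r=o(d)$ if a fixed share of the initial loss lies in directions whose variance is much larger than $\Tr\Sigma/d$. When the target is arbitrary, this condition is also necessary.

\begin{corollary}[Exact range of the original statement]\label{cor:iff}
For each $d$, let $\Sigma_d$ be a nonzero $d\times d$ covariance with smallest positive eigenvalue $\lambda_d^+$. Then $\pf\to0$ for all sequences of targets $\Delta_d$ and ranks $r=o(d)$ if and only if $\Tr\Sigma_d=o(d\lambda_d^+)$.
\end{corollary}

These bounds are vacuous for well-conditioned $d\times d$ covariances, where $\kappa$ has order $d$. For growing rank, $\kappa$ still decides the comparison there.

\begin{proposition}[Size of the gap]\label{prop:gap}
If $r\to\infty$, $d/r\to\infty$ and $r\|\Sigma\|_{\mathrm{op}}/\Tr\Sigma\to0$, then $G_B/G_A=(1+o_{\Prob}(1))\,d/\kappa$. In particular, $\pf\to0$ if $\limsup\kappa/d<1$, and $\pf\to1$ if $\liminf\kappa/d>1$.
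\end{proposition}

\subsection{Discussion of theoretical analysis}

The proof of Theorem~\ref{thm:main} needs no formula for $B^*$, no invertibility of $Q\Sigma Q^\top$, no von Neumann trace inequality and no passage to a limit. It also bounds a probability, whereas the argument of \citet{zhu} ends by comparing the limits of $\E G_B$ and $\E G_A$. For bounded $T$, that comparison follows from Lemma~\ref{lem:B} alone, since $\E G_A\to0$ and $G_B\ge0$.

The error in part (ii) cannot be reduced to a constant multiple of $rT/d$. In the motivating example with $\Sigma=I$ and $r$ fixed, $d(G_A-G_B)$ converges in law to a difference of independent $\chi^2_r$ variables, which exceeds any constant with positive probability.

\section{Conclusion}

In linear least squares, the advantage of tuning $B$ over tuning $A$ depends on the data, and a large ratio $d/r$ does not guarantee it. It holds when the task has low effective dimension, and it can reverse when the target lies in directions of below-average variance. When $\kappa\ll d/r$ the reason is short: one random input feature already gains more than $r$ random output directions.

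\appendix

\section{Asymmetry Proofs}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:A}}

Let $g\sim N(0,I)$. For nonzero positive semidefinite matrices $K$ and $S$,
\begin{equation}\label{eq:gauss}
\Prob(g^\top Kg\le g^\top Sg)\le2\sqrt{\Tr S/\Tr K}.
\end{equation}
Indeed, scale both matrices so that $\Tr S=\frac12$, and rotate so that $K-S$ is diagonal. Let $k_i,s_i\ge0$ be the diagonal entries of $K,S$ in this basis. The probability is at most
\[
\E\, e^{-g^\top(K-S)g/2}=\prod_i(1+k_i-s_i)^{-1/2}
\le\prod_i\big[(1+k_i)(1-s_i)\big]^{-1/2}\le\sqrt{2/\Tr K},
\]
because $\prod_i(1+k_i)\ge\Tr K$ and $\prod_i(1-s_i)\ge1-\Tr S=\frac12$. This is \eqref{eq:gauss}.

Now write the first row of $Q$ as $g^\top/\|g\|$. Using only the first column of $B$, we can realize any update $vg^\top$. It lowers the loss by $2v^\top\Delta\Sigma g-\|v\|^2g^\top\Sigma g$. Almost surely $g^\top\Sigma g>0$, and the choice $v=\Delta\Sigma g/(g^\top\Sigma g)$ gives
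\begin{equation}\label{eq:one}
G_B\ge\frac{\|\Delta\Sigma g\|^2}{g^\top\Sigma g}.
\end{equation}
For $s>0$, apply \eqref{eq:gauss} with $K=\Sigma\Delta^\top\Delta\Sigma$ and $S=s\Sigma$, for which $\Tr S/\Tr K=\kappa s/T$. For $s=0$ the event is empty. \qed

\subsection{Proof of Lemma~\ref{lem:B}}

By Pythagoras, $\Loss(A,U)=T-\|U^\top M\|_F^2+\|U^\top M-A\Sigma^{1/2}\|_F^2$, and the last term vanishes at $A=U^\top\Delta$. Hence $G_A=\|U^\top M\|_F^2$. Each of the $r$ columns $u$ of $U$ satisfies $\E uu^\top=I/d$, so $\E G_A=rT/d$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $U$, apply Lemma~\ref{lem:A} with $s=G_A$, and use Jensen's inequality:
\[
\Prob(G_B<G_A)\le2\,\E\sqrt{\kappa G_A/T}\le2\sqrt{\kappa r/d}.
\]
Since $G_B\ge0$, Markov's inequality gives $\Prob(G_B<G_A-\varepsilon T)\le\Prob(G_A>\varepsilon T)\le r/(\varepsilon d)$. \qed

\section{Proofs for the Limits of the Asymmetry}\label{app:limits}

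Theorem~\ref{thm:main} does not depend on this appendix. As $B$ varies, the rows of $BQ\Sigma^{1/2}$ range over the row space of $Q\Sigma^{1/2}$. If $P$ is the orthogonal projection onto that space, then
\begin{equation}\label{eq:exact}
G_B=\|MP\|_F^2=\Tr\big[\Delta\Sigma Q^\top(Q\Sigma Q^\top)^{-1}Q\Sigma\Delta^\top\big],
\end{equation}
where the second equality holds whenever the inverse exists. In particular, $G_B$ depends on $Q$ only through its row space. We may therefore replace $Q$ by a matrix $\Gamma$ with independent standard Gaussian rows $g_1^\top,\dots,g_r^\top$.

\subsection{Proof of Proposition~\ref{prop:counter}}

Here $M=e_1e_1^\top$. Put $q=Qe_1$, $x=\|q\|^2$ and $y=\|U^\top e_1\|^2$. The variables $x,y$ are independent copies of $(z_1^2+\dots+z_r^2)/(z_1^2+\dots+z_d^2)$, where $z\sim N(0,I_d)$. They lie in $(0,1)$ almost surely. The matrix $Q\Sigma Q^\top=I-\frac12qq^\top$ has eigenvector $q$ with eigenvalue $1-x/2$, so \eqref{eq:exact} gives
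\[
G_B=\frac{x}{2-x}<x=\Tr[Q\Sigma\Delta^\top\Delta Q^\top],\qquad G_A=y .
\]
Hence $\E G_B<\E x=\E G_A$. If $r\to\infty$, then $xd/r$ and $yd/r$ tend to $1$ in probability by the law of large numbers. If also $r/d\to0$, then $G_B/G_A\to\frac12$ in probability, so $\pf\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:rows}}

Let $P_j$ project onto the span of $\Sigma^{1/2}g_1,\dots,\Sigma^{1/2}g_j$. The gain from the first $j$ features is $\gamma_j=\|MP_j\|_F^2$, and $0=\gamma_0\le\dots\le\gamma_r=G_B$. Let $R_j$ be $\Delta$ minus an optimal update using these features, so that $R_j\Sigma^{1/2}=M-MP_j$.

Fix $0<s\le\theta T/4$. If $\gamma_{j-1}\le s$, then $\Sigma\succeq\lambda\Pi$ and the triangle inequality give
\[
\|R_{j-1}\Sigma\|_F^2\ge\lambda\|(M-MP_{j-1})\Pi\|_F^2\ge\lambda\big(\sqrt{\theta T}-\sqrt s\big)^2\ge\lambda\theta T/4 .
\]
Applying \eqref{eq:one} to the target $R_{j-1}$ gives $\gamma_j-\gamma_{j-1}\ge\|R_{j-1}\Sigma g_j\|^2/(g_j^\top\Sigma g_j)$. Conditioning on $g_1,\dots,g_{j-1}$ and using \eqref{eq:gauss}, we obtain
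\[
\Prob\Big(\gamma_{j-1}\le s,\ \gamma_j-\gamma_{j-1}<\frac{2s}{r}\Big)\le p:=2\sqrt{\frac{8s\Tr\Sigma}{r\lambda\theta T}} .
\]
If $G_B<s$, more than half of these $r$ events occur. Markov's inequality applied to their number gives $\Prob(G_B<s)\le2p$. Now condition on $U$ and take $s=G_A$ whenever $0<G_A\le\theta T/4$. Since $4\sqrt8<12$,
\[
\pf\le\Prob(G_A>\theta T/4)+12\,\E\sqrt{\frac{G_A\Tr\Sigma}{r\lambda\theta T}} .
\]
The claim follows from $\E G_A=rT/d$ by Markov's and Jensen's inequalities. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Sufficiency is Proposition~\ref{prop:rows} with $\lambda=\lambda_d^+$ and $\theta=1$.

Conversely, suppose that $\Tr\Sigma_d\ge cd\lambda_d^+$ along a subsequence, for some $c>0$. Take $r=1$ and $\Delta_d=e_1v^\top$, where $v$ is a unit eigenvector for $\lambda_d^+$. By \eqref{eq:exact}, $G_B/T=\lambda_d^+(v^\top g)^2/(g^\top\Sigma_dg)$. Applying \eqref{eq:gauss} with $K=\frac{16}{cd}\Sigma_d$ and $S=\lambda_d^+vv^\top$ gives $\Prob(dG_B/T\ge16/c)\le\frac12$. The independent variable $dG_A/T=d(U^\top e_1)^2$ converges in law to $\chi_1^2$. Along the subsequence, therefore, $\liminf\pf\ge\frac12\Prob(\chi_1^2>16/c)>0$. \qed

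\subsection{Proof of Proposition~\ref{prop:gap}}

We use two standard facts. First, for a vector $a$ with nonnegative entries, $z\sim N(0,I)$ and $t>0$,
\[
\Prob\Big(\Big|\sum_ia_i(z_i^2-1)\Big|>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big)\le2e^{-t}
\]
\citep[Lemma 1]{laurent}. Second, there is a set $\mathcal N$ of at most $9^r$ unit vectors in $\R^r$ such that $\|H\|_{\mathrm{op}}\le2\max_{w\in\mathcal N}|w^\top Hw|$ for every symmetric $H$ \citep[Lemmas 5.2 and 5.4]{vershynin}.

Put $V=\Gamma\Sigma\Gamma^\top/\Tr\Sigma$ and $\delta=r\|\Sigma\|_{\mathrm{op}}/\Tr\Sigma$. For a unit vector $w$, the form $w^\top(V-I)w$ has the law of $\sum_ia_i(z_i^2-1)$, where $a$ lists the eigenvalues of $\Sigma/\Tr\Sigma$. Here $\|a\|_2^2\le\|a\|_\infty=\delta/r$. Taking $t=3r$ and a union bound over $\mathcal N$ gives $\|V-I\|_{\mathrm{op}}\le4\sqrt{3\delta}+12\delta=o(1)$, except with probability at most $2(9e^{-3})^r=o(1)$. By \eqref{eq:exact},
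\[
G_B=\frac{1+o_{\Prob}(1)}{\Tr\Sigma}\sum_{j=1}^r\|\Delta\Sigma g_j\|^2=(1+o_{\Prob}(1))\,\frac{rT}{\kappa}.
\]
The last step is Chebyshev's inequality, as the summands are independent with mean $\|\Delta\Sigma\|_F^2$ and variance at most $2\|\Delta\Sigma\|_F^4$.

Finally, $G_A=\|M^\top U\|_F^2$ is the gain \eqref{eq:exact} for the target $M^\top$, the covariance $I_d$ and the frozen factor $U^\top$. That task has initial loss $T$, effective dimension $d$ and $\delta=r/d\to0$. Hence $G_A=(1+o_{\Prob}(1))\,rT/d$, and dividing gives the result. \qed

\end{document}
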